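\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\indep}{\perp \!\!\! \perp}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\expit}{expit}

\title{Asymptotic Normality of the Matched Restricted Mean Survival Time Estimator in Case-Cohort Studies via Independent Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In case-cohort studies, template matching can be used to estimate the causal effect of an exposure on the restricted mean survival time (RMST). Ni, Lu and Lu recently proposed such an estimator and stated that it is asymptotically normal about the true effect under six assumptions. We show that this statement is false as written, and we prove a corrected version by a simpler route. One lemma shows that the matched sample may be replaced by independent, exactly matched pairs. Asymptotic normality then follows from one application of the delta method, and the centering from one weighting identity. No martingale theory is needed. The proof covers the estimated propensity score, the estimated weights, and the whole range of template sizes in the original statement. It requires a single random template, regularity in the propensity score, and explicit centering conditions. Two counterexamples show that neither the original censoring assumption nor the original rule for choosing among templates gives the stated conclusion.
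\end{abstract}

\section{Introduction}

\subsection{Restricted Mean Survival Time in Case-Cohort Studies}
The RMST is the area under a survival curve up to a fixed time, and the difference between two RMSTs is a convenient marginal measure of a causal effect. A case-cohort study \cite{prentice,borgan} records expensive covariates only for the cases and a random subcohort. An estimator of the RMST difference must therefore correct for confounding, censoring and outcome-dependent sampling together. Lin et al.\ \cite{lin} studied propensity score matching for this estimand in a full cohort. Ni, Lu and Lu \cite{nll} extended the approach to case-cohort samples, using weighted Nelson--Aalen estimators and matching only a random subset of the exposed subjects, called a template \cite{silber}.

\subsection{Large-Sample Theory for Matching}
Abadie and Imbens \cite{ai12} obtained a central limit theorem for matching without replacement from a martingale representation. Abadie and Spiess \cite{as22} analyzed regression after matching by reference to an exactly matched population, and we take this viewpoint from them. Jin \cite{jin} recently proved functional limit theorems for optimal matching on at most three covariates. These results concern matches formed without the outcomes. In a case-cohort study, the fitted propensity score depends on the outcomes through the sampling weights. For matching with replacement on a fitted score, Abadie and Imbens \cite{ai16} used a discretized estimator and Le Cam's theory. We also discretize, but only within the proof.

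\subsection{Motivating Problem: Asymptotic Normality under Template Matching}
Theorem 1 of \cite{nll} asserts that the template matching estimator is asymptotically normal about the average treatment effect in the treated (ATT). The argument given there, which is the only one we know, splits each hazard estimator into a martingale term and a sampling term. It proves four limit theorems, computes two covariances, and finds the centering through an auxiliary one-to-many matching. It also treats the pairs as independent, the two arms as independent, and the matching and weight estimation errors as negligible, without establishing these properties.

No proof under the six stated assumptions is possible, because the estimator can be inconsistent under them (Section \ref{examples}). In this paper, we therefore add Assumptions \ref{reg} and \ref{center} and prove the original conclusion for a randomly drawn template. The short argument in Appendix \ref{appB} replaces all of the calculations just listed. It follows Gill's delta method treatment of the Nelson--Aalen estimator \cite{gill}. Appendix \ref{appA} supplies the step that was previously taken for granted, namely that the pairs may be treated as independent.

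\section{Materials and Methods}

\subsection{Notation and Assumptions}
The cohort consists of $N$ independent subjects from a fixed population. Each has an exposure $A\in\{0,1\}$, potential survival times $T^0,T^1$, a censoring time $C$, and covariates $X\in\mathcal X\subset\mathbb R^d$. The vector $X$ includes an intercept and has $k$ continuous coordinates. For a truncation time $\tau$, we observe $T=\min(T^A,C,\tau)$ and $\delta=I\{T^A<\min(C,\tau)\}$. With $S^a_1(t)=\Pr(T^a>t\mid A=1)$, the target is
\[
\Delta_{ATT}=\int_0^\tau\{S^1_1(t)-S^0_1(t)\}\,dt .
\]
Assumptions \ref{sutva} to \ref{rate} are those of \cite{nll}, with the fourth written in population form.

\begin{assumption}\label{sutva}
There is no interference between subjects, and each exposure level has one version.
\end{assumption}
\begin{assumption}\label{ignor}
$(T^0,T^1)\indep A\mid X$, and $p(X)=\Pr(A=1\mid X)$ lies in $(0,1)$.
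\end{assumption}
\begin{assumption}\label{cens}
$(T^0,T^1)\indep C\mid A$.
\end{assumption}
\begin{assumption}\label{follow}
Follow-up reaches $\tau$ in both groups: $\Pr(T=\tau\mid A=a)>0$ for $a=0,1$.
\end{assumption}
\begin{assumption}\label{bdd}
The set $\mathcal X$ is bounded. On $[0,\tau]$, the cumulative hazards of $T^0$ and $T^1$ given $X$ are finite and Lipschitz in the continuous covariates.
\end{assumption}

\subsection{Stratified Case-Cohort Sampling}
There are finitely many strata, each with a positive subcohort probability. A subject whose stratum has probability $\alpha$ receives an independently drawn Bernoulli$(\alpha)$ indicator $\xi$ and the weight $\rho=\delta+(1-\delta)\xi/\alpha$. The subject is \emph{sampled} if $\rho>0$. Given all variables other than $\xi$, the weight has mean one. We call $O=(T,\delta,\alpha)$ the \emph{outcome record}; for a sampled subject it determines $\rho$. The numbers of sampled exposed and unexposed subjects are $n_1$ and $n_0$.

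\subsection{Matching on Propensity Scores}

\subsubsection{The template matching estimator}
Let $p_b(x)=\expit(x'b)$, which we call the $b$-score. As in \cite{nll}, the logistic model is correct, so that $p=p_\beta$, and $\hat\beta$ is the $\rho$-weighted maximum likelihood estimator. The template is one simple random sample of size $m=m_N$ from the $n_1$ exposed subjects. Its members are matched to distinct sampled unexposed subjects so as to minimize the total absolute difference in $\hat\beta$-scores. Ties between matchings are broken lexicographically by subject label.

\begin{assumption}\label{rate}
$m^r/n_0\to\theta$ in probability, for some $r>k$ and $0<\theta<\infty$.
\end{assumption}

Subscripts $1$ and $0$ mark the exposed and unexposed members of a pair. The matched sample is $W=(W_1,\dots,W_m)$, where $W_i=(p_i,O_{1i},O_{0i})$ and $p_i=p(X_{1i})$. For a pair $(p,O_1,O_0)$ and $g\in\mathbb R^2$, put
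\[
e_g(p)=\expit(g_1+g_2p),\qquad
\phi_g=e_g(p)+\frac{1-e_g(p)}{\alpha},\qquad
w_1=\rho_1,\qquad w_0=\frac{\rho_1\rho_0}{\phi_g}.
\]
Let $\hat p_i$ be the fitted score of pair $i$. Both $\hat p_i$ and the $\alpha$ in $\phi_g$ may be read from either member. Let $\hat\gamma$ be the coefficient in the logistic regression of $\delta_{0i}$ on $(1,\hat p_i)$, and let $\hat w_{ai}$ be the weights evaluated at $(\hat\gamma,\hat p_i)$. With $N(t)=\delta I(T\le t)$ counting events only and $Y(t)=I(T\ge t)$, define
\[
\hat F_a(t)=\frac1m\sum_{i=1}^m\hat w_{ai}N_{ai}(t),\qquad
\hat R_a(t)=\frac1m\sum_{i=1}^m\hat w_{ai}Y_{ai}(t),\qquad
\Psi(F,R)=\int_0^\tau\exp\Big(-\int_0^t\frac{dF}{R}\Big)dt .
\]
Since $\rho N(t)=N(t)$, the estimator of \cite{nll} is
\[
\hat\Delta_{ATT}=\Psi(\hat F_1,\hat R_1)-\Psi(\hat F_0,\hat R_0).
\]

\subsubsection{Reduction to independent pairs}
Let $K_{b,s}$ be the law of $O$ for a sampled unexposed subject with $b$-score $s$. An \emph{ideal pair} $(p,O_1,O_0)$ consists of the true score and outcome record of a sampled exposed subject, together with a conditionally independent draw $O_0$ from $K_{\beta,p}$. Let $W^*$ be a list of $m$ independent ideal pairs.

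\begin{assumption}\label{reg}
The matrix $\E(XX')$ is nonsingular, and for an ideal pair the equation $\E[(1,p)'\{\delta_0-e_\gamma(p)\}]=0$ has a solution $\gamma$. There is a constant $L$ such that, for all $b$ near $\beta$, the variable $p_b(X)$ has a density bounded by $L$ and
\[
\|K_{b,p_b(x)}-K_{\beta,p(y)}\|_{\mathrm{TV}}\le L\{|b-\beta|+|p_b(x)-p(y)|\}\qquad(x,y\in\mathcal X).
\]
\end{assumption}

The first sentence makes the two logistic fits well defined in the limit. The density condition forces $k\ge1$, and hence $r>1$. The argument in \cite{nll} also relies on Lipschitz dependence on the score, which does not follow from Lipschitz dependence on $X$. Our condition is a stronger form of that property, stated in total variation and allowing for error in $\beta$. Lemma \ref{lem} compares the matched sample with the ideal one.

\begin{lemma}\label{lem}
Under Assumptions \ref{bdd} to \ref{reg}, the following hold as $m\to\infty$.
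\begin{enumerate}
\item[(i)] $\sum_{i=1}^m|\hat p_i-p_i|=o_p(\sqrt m)$.
\item[(ii)] $\E h(W)-\E h(W^*)\to0$ for any measurable functions $h=h_m$ with values in $[0,1]$ that change by at most $m^{-1/2}$ when one pair is changed.
\end{enumerate}
\end{lemma}
Lemma \ref{lem} is proved in Appendix \ref{appA}. The idea is that a random template is unlikely to use any given unexposed subject. An average over templates is therefore so concentrated that a data-dependent choice of score cannot shift it.

\subsubsection{Asymptotic normality of the ATT estimator}
For an ideal pair with $g=\gamma$, put
\[
F_a(t)=\E\{w_aN_a(t)\},\qquad R_a(t)=\E\{w_aY_a(t)\},\qquad
\Delta^*=\Psi(F_1,R_1)-\Psi(F_0,R_0).
\]
The last assumption is used only to identify $\Delta^*$.

\begin{assumption}\label{center}
(a) $T^0$ and $T^1$ have continuous distributions. (b) $C\indep(T^0,X)\mid A=0$. (c) For an ideal pair, $\phi_\gamma=\E(\rho_0\mid p)$ almost surely.
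\end{assumption}

Part (a) is implicit in writing a survival function as the exponential of minus its cumulative hazard. Part (b) keeps censoring independent after matching has changed the covariate distribution, and it holds in the simulations of \cite{nll}. Part (c) is an identity used in their proof. When all strata share one $\alpha<1$, it says that the logistic model for $\delta_0$ is correct.

\begin{theorem}\label{thm}
Under Assumptions \ref{sutva} to \ref{reg}, $\sqrt m(\hat\Delta_{ATT}-\Delta^*)$ has a centered normal limit as $m\to\infty$. If Assumption \ref{center} also holds, then $\Delta^*=\Delta_{ATT}$, so that $\sqrt m(\hat\Delta_{ATT}-\Delta_{ATT})$ has a centered normal limit.
\end{theorem}
Theorem \ref{thm} is proved in Appendix \ref{appB}. It shows that, under Assumptions \ref{sutva} to \ref{reg}, the conclusion stated in \cite{nll} holds if and only if $\Delta^*=\Delta_{ATT}$.

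\section{Counterexamples}\label{examples}

In both examples, $\tau=2$, $\Pr(A=1)=1/2$ and $X=(1,Z)'$. The covariate $Z$ is uniform on $[0,1]$ when $A=0$ and has density $e^z/(e-1)$ on $[0,1]$ when $A=1$. The propensity score is then $\expit\{Z-\log(e-1)\}$. We take any $r>1$, and we let $\varepsilon_0,\varepsilon_1$ be standard exponential variables independent of each other and of $(Z,A)$.

\subsection{Impact of the censoring assumption}
Take one stratum with any $\alpha\in(0,1]$, and let $T^0=T^1=1+\varepsilon_0$, so that $\Delta_{ATT}=0$. Exposed subjects have $C=3$. Unexposed subjects have $C\in\{1,3\}$, with
\[
\Pr(C=3\mid Z,\varepsilon_0,A=0)=\tfrac12I(\varepsilon_0\le1)+Z\,I(\varepsilon_0>1).
\]
Averaging over the uniform variable $Z$ gives $1/2$ for every value of $\varepsilon_0$. Thus Assumption \ref{cens} holds, and the other five original assumptions are immediate. Among sampled unexposed subjects, the law of $O$ is affine in $Z$ and the event probability does not depend on $Z$. Hence Assumptions \ref{reg}, \ref{center}(a) and \ref{center}(c) also hold.

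By identity \eqref{weight} in Appendix \ref{appB}, the functions $F_0$ and $R_0$ average $Z$ over its exposed distribution, which has mean $\nu=1/(e-1)>1/2$. Put $\lambda=(2\nu-1)/e$. Up to a common factor, $R_0(1+s)=e^{-s}+\lambda$ and $dF_0(1+s)=e^{-s}ds$ for $0<s\le1$. Therefore
\[
\Delta^*=\int_0^1\Big(e^{-s}-\frac{e^{-s}+\lambda}{1+\lambda}\Big)ds=-\frac{\lambda}{e(1+\lambda)}\ne0 .
\]
By Theorem \ref{thm}, the estimator is inconsistent. Choosing among a fixed number of random templates does not help, since each gives the same limit.

\subsection{Impact of template selection}
Ni, Lu and Lu recommend drawing several templates and keeping the one with the least total score distance to the exposed sample. This rule can fail even under Assumptions \ref{sutva} to \ref{center}. Let $\alpha=1$, $C=3$, $T^0=\varepsilon_0$ and $T^1=D+\varepsilon_1$, where $D=u\{p(X)\}$ and $u(s)=\E\{|s-p(X)|\mid A=1\}$. All eight assumptions hold. Draw two templates independently.

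The selection criterion, divided by $mn_1$, is the template mean of $D$ plus $O_p(N^{-1/2})$. As there is no censoring, each RMST estimate is a sample mean of $T$ plus $O_p(1/m)$. Apply the central limit theorem for simple random sampling, given the data. The centered and scaled means of $(D,T)$ in the two templates converge to independent copies of a centered normal vector. Its first coordinate has variance $\sigma^2>0$. Its covariance $\sigma_{12}$ is positive, because $\E\{\min(T^1,2)\mid D\}$ increases strictly with $D$. The unexposed outcomes are independent of the matching and contribute an independent centered normal term. The smaller of two independent $N(0,\sigma^2)$ variables has mean $-\sigma/\sqrt\pi$. Hence the limit law of $\sqrt m(\hat\Delta_{ATT}-\Delta_{ATT})$ has mean $-\sigma_{12}/(\sigma\sqrt\pi)\ne0$.

\section{Discussion}

In this paper, we take the matched pair as the unit of analysis. The correlation between the two arms and the error in $\hat\gamma$ then enter the limit automatically. The same proof applies when survivors to $\tau$ are also sampled as cases, which is the generalized event definition of \cite{nll}. One adds the case indicator to $O$ and uses it in $\rho$ and in the second regression.

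Our result has limitations. Assumption \ref{reg} is sufficient, but we do not claim that it is necessary, and it excludes purely discrete scores. We do not treat populations that change with $N$, or direct matching on covariates. Finally, Assumption \ref{center}(c) is restrictive when the subcohort probabilities differ between strata. A remedy is to use the smallest probability $\alpha_*$ in $\phi_g$ and to replace the response $\delta_0$ by $(\alpha_*^{-1}-\rho_0)/(\alpha_*^{-1}-1)\in[0,1]$. Part (c) then again says only that the logistic mean model is correct, and the proof is unchanged.

\appendix

\section{Proof of Lemma 1}\label{appA}

We first recall the usual expansion of a logistic fit with $n$ terms, bounded regressors and bounded nonnegative weights. Suppose that at a point $g$ the average score $\bar U$ is $O_p(n^{-1/2})$ and the average information tends in probability to a positive definite matrix $J$. The log-likelihood ratio at $g+v/\sqrt n$ is concave in $v$ and equals $\sqrt n\,\bar U'v-v'Jv/2+o_p(1)$ uniformly on bounded sets. Hence, as in \cite{hp}, the maximizer satisfies
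\begin{equation}\label{logit}
\hat g=g+J^{-1}\bar U+o_p(n^{-1/2}).
\end{equation}
Since $\rho X\{A-p(X)\}$ has mean zero, this gives $\hat\beta-\beta=O_p(N^{-1/2})$.

Put $\kappa=(N/m)^{1/2}$, which grows like a positive power of $N$ because $r>1$, and put $\eta=e^{-\sqrt\kappa}$. Let $\mathcal B$ be an $\eta$-net of the ball $|b-\beta|\le(mN)^{-1/4}$ with at most $\eta^{-d}$ points. With probability tending to one, the point $\tilde\beta\in\mathcal B$ nearest to $\hat\beta$ is within $\eta$ of it. Write $W(b)$ for the sample obtained by matching the template on $b$-scores.

The bounds below are conditional on who is sampled and who is exposed. We may assume that $n_0$ and $n_1$ are of order $N$, and that $N$ is large. The two sampled groups are then independent i.i.d.\ samples. Their covariate laws have densities, relative to the law of $X$, that are bounded above and away from zero, since $p$, $1-p$ and $\alpha$ are bounded away from zero. The letters $c,c_1,c_2,c_3$ denote positive constants.

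\medskip
\emph{We first show that matches are local.} For $b\in\mathcal B$, cut $[0,1]$ into $M=\lceil N/\kappa\rceil$ intervals, called cells, of equal probability for $p_b(X)$. Each has length at least $1/(LM)$, which is of larger order than $\eta$. Assign subjects to cells by their $b$-scores. Let $\Omega_b$ be the event that every cell holds between $c_1\kappa$ and $c_2\kappa$ sampled subjects of each group. For suitable constants, the binomial Chernoff bound shows that all the $\Omega_b$ hold outside an event of probability at most $4M\eta^{-d}e^{-c\kappa}\to0$.

Fix an integer $q$ such that $\kappa^q\ge N^2$ for large $N$. Call the template \emph{sparse} if no $10q$ consecutive cells contain $q$ of its members. Any $q$ given exposed subjects all enter the template with probability at most $(m/n_1)^q=O(\kappa^{-2q})$. Given data in $\Omega_b$, the template therefore fails to be sparse with probability at most $M(10qc_2\kappa)^qO(\kappa^{-2q})=O(1/N)$.

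Suppose that $\Omega_b$ holds and the template is sparse, and match on $\bar b$-scores, where $|\bar b-b|\le\eta$. Let $\mathcal I$ be a component of the union of the open intervals between partners' $\bar b$-scores. Every unexposed subject with $\bar b$-score in $\mathcal I$ is matched, since otherwise it could be used to shorten a pair. Its partner's score lies in the closure of $\mathcal I$. If $\mathcal I$ meets $t$ cells, counting these subjects and their partners gives $(t-4)c_1\kappa\le(t+2)q$, so $t\le4$. Passing from $\bar b$ to $b$ moves a score by at most one cell. Thus \emph{partners are at most five cells apart}.

Each cell holds fewer than $q$ template members, so the total distance between partners is at most $11q+O(m\eta)=O(1)$. Taking $b=\tilde\beta$ and $\bar b=\hat\beta$ gives $\sum_i|\hat p_i-p_i|=O_p(1+mN^{-1/2})$, which proves (i). Next, let $\pi_j$ be the probability, given the data, that unexposed subject $j$ is used in $W(b)$. For a sparse template this requires a template member in one of eleven cells. Hence, on $\Omega_b$,
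\begin{equation}\label{incl}
\max_j\pi_j\le11c_2\kappa\,m/n_1+O(1/N)=O(1/\kappa),\qquad \sum_j\pi_j=m .
\end{equation}

\medskip
\emph{We next prove (ii) for $W(\tilde\beta)$.} Let $G_b$ be the average of $h\{W(b)\}$ over templates, with the data fixed. Let $\mathcal G_b$ be generated by the exposed data and the unexposed $b$-scores. It determines $\Omega_b$ and the matching of every template. Given $\mathcal G_b$, the unexposed records $O_j$ are independent with laws $K_{b,p_b(X_j)}$, and changing $O_j$ changes $G_b$ by at most $a_j=\pi_j/\sqrt m$. By \eqref{incl}, $\sum_ja_j^2=O(1/\kappa)$ on $\Omega_b$. On that event, McDiarmid's bounded differences inequality \cite{mcd} gives
\begin{equation}\label{conc}
\Pr\{|G_b-\E(G_b\mid\mathcal G_b)|>\epsilon\mid\mathcal G_b\}\le2\exp\Big(-2\epsilon^2\big/\sum\nolimits_ja_j^2\Big)\le2e^{-c\epsilon^2\kappa}.
\end{equation}

The template is drawn independently of the data, so its members are i.i.d. We may therefore construct $W^*$ by giving each member a fresh draw from $K_{\beta,p_i}$. Let $G^*$ be the mean of $h(W^*)$ given the exposed data; it does not depend on $b$. For a sparse template, replace the laws of the matched records by the $K_{\beta,p_i}$, one at a time. By Assumption \ref{reg} and the bound on the total distance, the mean of $h$ changes on $\Omega_b$ by at most
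\[
\frac{L}{\sqrt m}\sum_{i=1}^m\{|b-\beta|+|p_b(X_{0i})-p(X_{1i})|\}=O(m^{-1/2}+\sqrt m\,|b-\beta|)=O(m^{-1/2}+\kappa^{-1/2}).
\]
The other templates contribute $O(1/N)$. Thus $\E(G_b\mid\mathcal G_b)=G^*+o(1)$ on $\Omega_b$, uniformly in $b$. Summing \eqref{conc} over the at most $e^{d\sqrt\kappa}$ points of $\mathcal B$ gives $\max_b|G_b-G^*|\to0$ in probability. Since $\tilde\beta$ is a function of the data,
\[
\E h\{W(\tilde\beta)\}=\E G_{\tilde\beta}=\E h(W^*)+o(1).
\]

\medskip
\emph{Finally, we pass from $\tilde\beta$ to $\hat\beta$,} by an argument in the spirit of the isolation lemma \cite{mvv}. Call a nonempty set of fewer than $2q$ sampled subjects a \emph{near tie} for $b$ if some combination of their $b$-scores, with coefficients in $\{\pm1,\pm2\}$, is at most $c_3\eta$ in absolute value. Here $c_3$ is a large constant. For fixed $b$, the scores are independent with bounded densities, and there are $O(N^{2q})$ combinations. The probability that some $b\in\mathcal B$ has $d+1$ disjoint near ties is therefore $O\{\eta^{-d}(N^{2q}\eta)^{d+1}\}\to0$.

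The symmetric difference of the $\tilde\beta$-matching and the $\hat\beta$-matching consists of disjoint alternating paths and cycles. With probability tending to one, both matchings are local and the template is sparse. Successive template members on a component are then at most ten cells apart, so the component has fewer than $q$ template members and fewer than $2q$ subjects.

Each component contains a near tie for $\tilde\beta$. This is clear if two of its subjects are ordered differently by the two scores. Otherwise, the difference in cost between its two sets of edges is the same linear form in either score, with integer coefficients in $[-2,2]$. Either set of edges can be substituted for the other, so optimality makes this form nonnegative at one score and nonpositive at the other. Its value is thus $O(\eta)$. The form is not identically zero, for then the lexicographic rule would select the same edges in both matchings. Its support is the required near tie.

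With probability tending to one, there are consequently at most $d$ components. Then $W$ and $W(\tilde\beta)$ differ in at most $dq$ pairs, and $|h(W)-h\{W(\tilde\beta)\}|\le dq/\sqrt m$. This proves (ii). \qed

\section{Proof of Theorem 1}\label{appB}

\emph{We first prove asymptotic normality.} For a pair, evaluate at $g=\gamma$ the weights $w_a$, the gradient $\dot w_0=\partial w_0/\partial g$, the logistic score $U=(1,p)'\{\delta_0-e_g(p)\}$ and its derivative $\dot U$. Collect them in
\[
V(t)=\big(w_1N_1(t),\,w_1Y_1(t),\,w_0N_0(t),\,w_0Y_0(t),\,\dot w_0N_0(t),\,\dot w_0Y_0(t),\,U,\,\dot U\big).
\]
A bar denotes an average over the $m$ pairs, and expectations of these quantities refer to an ideal pair. Each coordinate of $V$ is a bounded variable, possibly multiplied by the indicator that $T$ lies in a half-line. For $W^*$, Donsker's theorem \cite[Chapter 2]{vw} therefore gives a tight centered Gaussian limit for $\sqrt m(\bar V-\E V)$ in the supremum norm on $[0,\tau]$.

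Changing one pair moves this process by $O(m^{-1/2})$. After rescaling, Lemma \ref{lem}(ii) thus applies to every bounded measurable Lipschitz functional of the process. Such functionals determine both finite-dimensional convergence and asymptotic equicontinuity, so the same limit holds for $W$.

The weights and logistic terms are Lipschitz in $p$, uniformly for $g$ near $\gamma$. By Lemma \ref{lem}(i), replacing $p_i$ by $\hat p_i$ changes their averages by $o_p(m^{-1/2})$. The matrix $J=-\E\dot U$ is positive definite because $p$ is not constant. Expansion \eqref{logit} for $\hat\gamma$ and Taylor's theorem now give, uniformly in $t$,
\[
\hat F_0(t)=\overline{w_0N_0(t)}+\E\{\dot w_0N_0(t)\}'J^{-1}\bar U+o_p(m^{-1/2}).
\]
The same expansion holds for $\hat R_0$ with $Y_0$ in place of $N_0$, while $\hat F_1$ and $\hat R_1$ are coordinates of $\bar V$. Since $\E U=0$, the processes $\sqrt m(\hat F_a-F_a,\hat R_a-R_a)$, $a=0,1$, have a joint centered Gaussian limit.

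Consider the map $(F,R)\mapsto\int_0^{\,\cdot}dF/R$ on functions for which the variation of $F$ is bounded by a fixed constant and $R$ is bounded below by a fixed positive constant. It is Hadamard differentiable in the supremum norm wherever $1/R$ has bounded variation \cite[Lemma 3.9.17 and Example 3.9.19]{vw}. Here the weights are bounded, $R_a$ is monotone, and $R_a(\tau)>0$ by Assumptions \ref{ignor} and \ref{follow}. Hence $\Psi$ is Hadamard differentiable at $(F_a,R_a)$, and the delta method shows that $\sqrt m(\hat\Delta_{ATT}-\Delta^*)$ has a centered normal limit.

\medskip
\emph{We now identify $\Delta^*$.} Let $f(O)$ be a bounded function of $(T,\delta)$. The weight $\rho$ has conditional mean one and vanishes outside the sample, so for an ideal pair
\[
\E\{\rho_0f(O_0)\mid p,O_1\}=\frac{\E\{f(O)\mid A=0,\,p(X)=p\}}{\Pr\{\text{sampled}\mid A=0,\,p(X)=p\}} .
\]
By Assumption \ref{center}(c) and the case $f=1$, the denominator is $1/\phi_\gamma$. The factor $\rho_1$ undoes the sampling of the exposed member in the same way. With $\omega=1/\Pr(\text{sampled}\mid A=1)$, we obtain
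\begin{equation}\label{weight}
\E\{w_af(O_a)\}=\omega\,\E\big[\,\E\{f(O)\mid A=a,\,p(X)\}\,\big|\,A=1\big],\qquad a=0,1 .
\end{equation}

Assumption \ref{ignor} implies $T^0\indep A\mid p(X)$ \cite{rr}. Use this with Assumption \ref{center}(b) for $a=0$, and use Assumption \ref{cens} for $a=1$. In both cases, the right side of \eqref{weight} is $\omega$ times the mean of $f$ for a subject with survival function $S^a_1$ and an independent censoring time distributed as $C$ given $A=a$. As $S^a_1$ is continuous, it follows that on $[0,\tau]$
\[
R_a(t)=\omega\Pr(C\ge t\mid A=a)\,S^a_1(t),\qquad
dF_a(t)=-\omega\Pr(C\ge t\mid A=a)\,dS^a_1(t).
\]
Therefore $\int_0^tdF_a/R_a=-\log S^a_1(t)$ and $\Psi(F_a,R_a)=\int_0^\tau S^a_1(t)\,dt$, which gives $\Delta^*=\Delta_{ATT}$. \qed

\end{document}
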